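# Linear convergence of accelerated gradient descent with backtracking: a short proof with a safeguard, and a counterexample without it

Claude

*Autonomous unpublished manuscript*

**Abstract** Andrei's accelerated gradient descent algorithm (AGD) multiplies the backtracking steplength by a secant factor. It was stated to converge linearly whenever the curvature of the objective lies between positive constants $m$ and $M$ on the initial level set. We show that this is true for $M/m\le 2$ and false for every larger ratio, where the algorithm can cycle. Once an Armijo safeguard is applied to the accelerated step, a proof of a few lines gives linear convergence for all $m$ and $M$, under the original hypotheses and with the factor originally announced.

**Keywords** gradient descent · backtracking · secant steplength · linear convergence · counterexample

**AMS subject classifications** 65K05 · 90C25 · 90C30

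## 1. Introduction

Consider the problem

$$\min f(x), \tag{1}$$

for a convex, continuously differentiable function $f:\mathbb R^n\to\mathbb R$. Given a starting point $x_0$, put $S=\{x: f(x)\le f(x_0)\}$. Throughout the paper we assume that, for some $0<m\le M$,

$$m\|y-x\|^2\le(\nabla f(y)-\nabla f(x))^T(y-x)\le M\|y-x\|^2\qquad(x,y\in S). \tag{2}$$

This follows from the hypothesis $mI\le\nabla^2f\le MI$ on $S$ used in [1]. We write $x^*$ for the minimizer, $f^*=f(x^*)$ and $g_k=\nabla f(x_k)$.

Andrei [1] proposed the iteration $x_{k+1}=x_k-\theta_kt_kg_k$, called AGD. Here $t_k$ comes from backtracking with parameters $0<\alpha<1/2$ and $0<\beta<1$, and $\theta_k$ comes from one additional gradient evaluation. His main result [1, Proposition 2] asserts linear convergence. Its proof gives the assertion the quantitative form

$$f(x_{k+1})-f^*\le c\,(f(x_k)-f^*), \tag{3}$$

$$c=1-\min\left\{2m\alpha,\frac{2m\alpha\beta}{M}\right\}-\min\left\{\frac{(1-M)^2m}{M},\frac{(1-\beta)^2m}{M}\right\}. \tag{4}$$

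**This result is false as printed, so it cannot be proved in that form.** AGD tests the point $x_k-t_kg_k$ and then moves to a different point, which it never tests. As a consequence it can cycle, even in one variable. We prove the full conclusion (3)–(4), with no further hypothesis on $f$, after adding the missing test. For the unmodified algorithm we prove linear convergence when $M\le2m$, and show that the constant 2 cannot be increased.

The argument in [1] starts from the textbook analysis of backtracking [4, Section 9.3.1]. It then estimates a further gain from a Taylor model, and each of the two estimates is split into cases. Our main proof needs no Taylor model, no estimate of $t_k$ and no cases. It rests on one invariant: the accelerated step is at least $1/M$, and the safeguard keeps it so.

The tools are classical. The product $\theta_kt_k$ is the steplength of Barzilai and Borwein [3], formed at a trial point, and its bounds are well known [5, (3.3)]. Raydan [8] combined such steplengths with a line search. Stanimirović and Miladinović [9] also backtrack after scaling the gradient by a curvature estimate. The lower bound on rejected Armijo steps is standard [2, 4, 6], and the passage from sufficient decrease to a linear rate goes back to Polyak [7].

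Our counterexample adapts the familiar two-cycle of Newton's method. Its closest relative is the four-cycle found by Burdakov, Dai and Huang [5, Section 2] for the Barzilai–Borwein method. The role of the ratio 2 is also visible in the proof of their Lemma 3.1. We know of no earlier counterexample to, or correction of, the result in [1].

Section 2 treats the line search. Section 3 presents the algorithm and the convergence proof. Section 4, on which that proof does not depend, examines the unmodified algorithm.

## 2. Line search with backtracking

The set $S$ is closed and convex. Integrating (2) along a segment gives

$$\frac m2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\frac M2\|y-x\|^2\qquad(x,y\in S). \tag{5}$$

The left inequality with $x=x_0$ shows that $S$ is bounded, so $x^*$ exists. The same inequality yields

$$\frac m2\|x-x^*\|^2\le f(x)-f^*\le\frac{\|\nabla f(x)\|^2}{2m}\qquad(x\in S). \tag{6}$$

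For the first bound, expand about $x^*$. For the second, take $y=x^*$ and use $u^Tv+\frac m2\|v\|^2\ge-\|u\|^2/(2m)$.

Let $x\in S$ and $g=\nabla f(x)\ne0$. We say that a step $s>0$ passes the Armijo test $A(\sigma)$ at $x$ if

$$f(x-sg)\le f(x)-\sigma s\|g\|^2.$$

**Proposition 1.** *Assume (2) and let $0\le\sigma<1$. At any $x\in S$ with $g\neq0$, every step $0<s\le2(1-\sigma)/M$ passes $A(\sigma)$.*

*Proof.* The set of $s\ge0$ with $f(x-sg)\le f(x)$ is an interval $[0,r]$, where $0<r<\infty$ and $f(x-rg)=f(x)$. The corresponding points lie in $S$, so (5) gives

$$f(x-sg)\le f(x)-\left(1-\frac{Ms}2\right)s\|g\|^2\qquad(0\le s\le r).$$

Taking $s=r$ shows that $r\ge2/M$. The inequality therefore applies when $s\le2(1-\sigma)/M$, and then $1-Ms/2\ge\sigma$. □

## 3. Safeguarded accelerated gradient descent algorithm

Fix $0<\sigma<1/2$. The value that recovers (4) is

$$\sigma_0=\alpha\beta+\tfrac12(1-\beta)^2.$$

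It is admissible because $0<2\sigma_0<\beta+(1-\beta)=1$.

**Safeguarded algorithm (SAGD).** For $k=0,1,\dots$:

*Step 1.* Stop if $g_k=0$.

*Step 2.* Let $t_k$ be the first of $1,\beta,\beta^2,\dots$ that passes $A(\alpha)$ at $x_k$. Put $z_k=x_k-t_kg_k$.

*Step 3.* Put $a_k=t_k\|g_k\|^2$, $b_k=t_k(g_k-\nabla f(z_k))^Tg_k$, $\theta_k=a_k/b_k$ and $s=\theta_kt_k$.

*Step 4 (safeguard).* While $s$ fails $A(\sigma)$ at $x_k$, divide $s$ by $2(1-\sigma)$.

*Step 5.* Put $x_{k+1}=x_k-sg_k$.

Deleting Step 4 gives AGD. Since AGD already evaluates $f$ at $x_k-\theta_kt_kg_k$, the safeguard costs no extra evaluation when that point passes. If either algorithm stops, it has reached $x^*$, and the statements below concern the iterations performed.

**Proposition 2.** *Assume (2) and let $0<\sigma<1/2$. Then SAGD is well defined and, with $\rho=1-2\sigma m/M$,*

$$f(x_{k+1})-f^*\le\rho\,(f(x_k)-f^*),\qquad \|x_k-x^*\|^2\le\frac2m\,\rho^k\,(f(x_0)-f^*). \tag{7}$$

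*For $\sigma=\sigma_0$ we have $\rho\le c$, so (3)–(4) hold.*

*Proof.* Suppose that $x_k\in S$ and $g_k\ne0$. By Proposition 1, Step 2 ends, with $z_k\in S$ and $z_k\ne x_k$. Hence (2) gives $b_k>0$ and

$$\tau_k:=\theta_kt_k=\frac{\|z_k-x_k\|^2}{(\nabla f(z_k)-g_k)^T(z_k-x_k)}\in\left[\frac1M,\frac1m\right]. \tag{8}$$

By Proposition 1 again, a step rejected in Step 4 exceeds $2(1-\sigma)/M$, so its successor exceeds $1/M$. Since $2(1-\sigma)>1$, the loop ends, and it ends with $s\ge1/M$. The test $A(\sigma)$ and (6) now give

$$f(x_k)-f(x_{k+1})\ge\frac{\sigma}{M}\|g_k\|^2\ge\frac{2\sigma m}{M}\,(f(x_k)-f^*).$$

Thus $x_{k+1}\in S$, and (7) follows by induction and (6). Finally, bounding each minimum in (4) by its second entry gives $1-c\le2\sigma_0m/M$. □

For the parameters $\alpha=10^{-4}$ and $\beta=0.8$ used in [1], we have $\sigma_0=0.02008$. The safeguard then asks for about two percent of the linearly predicted decrease, and roughly halves a step that fails.

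The standard factor for gradient descent with backtracking [4, Section 9.3.1] is

$$c_{GD}=1-\min\{2m\alpha,\,2m\alpha\beta/M\}.$$

For $\sigma=\sigma_0$ we have $\rho\le c_{GD}-(1-\beta)^2m/M<c_{GD}$. So SAGD is an acceleration in the sense intended in [1]: its guaranteed factor is smaller than $c_{GD}$.

## 4. A counterexample and comparisons

We first show that the statement of [1] has to be changed.

**Proposition 3.** *For every $\kappa>2$ there exist $m>0$ and a twice continuously differentiable $f:\mathbb R\to\mathbb R$, with $m\le f''\le\kappa m$ everywhere and $x^*=0$, that has the following property. For all $\alpha\in(0,1/2)$, $\beta\in(0,1)$ and $x_0\ge1$, AGD generates $x_k=(-1)^k$ for $k\ge1$.*

*Proof.* Choose $\delta$ with $1/(\kappa-1)<\delta<1$. Since $(\kappa-1)\delta>1$, there is an even continuous function $w$ that vanishes for $|x|\ge\delta$ and satisfies

$$0\le w\le\kappa-1,\qquad\int_0^\delta w(u)\,du=1.$$

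Put $m=(1-\delta)/2$, and define $f$ by $f(0)=f'(0)=0$ and $f''=m(1+w)$. Then $f$ is even, and $f'(x)=m(x+1)$ for $x\ge\delta$.

Let $x\ge1$ and $g=m(x+1)$. We have $x-g=(1-m)x-m\ge\delta$, so $f''=m$ on $[x-g,x]$. Therefore

$$f(x-g)=f(x)-(1-m/2)g^2\le f(x)-\alpha g^2,$$

and backtracking accepts $t=1$. By (8) the accelerated step is $1/m$, so the next iterate is $x-g/m=-1$. By symmetry, the successor of $-1$ is $1$. □

An explicit instance, with $m=1/4$ and $M=5/4$, is

$$f(x)=\frac{x^2}8+\frac{|x|}4+\frac{(\max\{0,1-2|x|\})^3}{24},\qquad f''(x)=\frac14+\max\{0,1-2|x|\}.$$

From $x_0=1$, AGD computes

$$g_0=\tfrac12,\quad t_0=1,\quad z_0=\tfrac12,\quad a_0=\tfrac14,\quad b_0=\tfrac1{16},\quad\theta_0=4,\quad x_1=-1.$$

This example locates the error in [1]. Between equations (7) and (8) of that paper, the Taylor remainders at two different points are expressed through one number $\varepsilon$, which is then treated as independent of $\theta$. In our example $f$ is quadratic on $[z_0,x_0]$. The remainder at $z_0$ is thus zero, and the Hessian and difference formulas for $b_0$ in [1] agree. The inequality leading to [1, (9)] would then give

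$$f(x_1)\le f(z_0)-\frac{(a_0-b_0)^2}{2b_0}=\frac5{32}-\frac9{32}<0,$$

whereas $f(x_1)=3/8$.

The next proposition gives conditions under which the safeguard can be omitted. Part (i) covers all the ratios that Proposition 3 leaves open. Part (ii) includes the case $a_k<b_k$, which is supposed in the course of the proof in [1].

**Proposition 4.** *Assume (2). The unmodified algorithm AGD has the following properties.*

*(i) If $M\le2m$, then $f(x_{k+1})\le f(z_k)$, and (3) holds with $c_{GD}$ in place of $c$.*

*(ii) If $a_k\le b_k$ at every iteration, then (3) holds with $1-2\alpha m/M$ in place of $c$.*

*(iii) If $f$ is quadratic, or if $M\le2(1-\sigma_0)m$, then (3)–(4) hold.*

*(iv) If $f$ is twice continuously differentiable near $x^*$, there is a level $\gamma>f^*$ with this property: if some iterate has $f(x_j)\le\gamma$, then (3)–(4) hold for all $k\ge j$.*

*Proof.* In each part we argue by induction, supposing that $x_k\in S$ and $g_k\neq0$. Then (8) holds.

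(i) We have $\tau_k\le1/m\le2/M$, so $x_{k+1}\in S$ by Proposition 1 with $\sigma=0$. By (8), $\nabla f(z_k)^Tg_k=(1-t_k/\tau_k)\|g_k\|^2$. Expanding about $z_k$ in (5) therefore gives

$$f(x_{k+1})-f(z_k)\le\left(\frac M2-\frac1{\tau_k}\right)(\tau_k-t_k)^2\|g_k\|^2\le0.$$

Proposition 1 also gives $t_k\ge\min\{1,\beta/M\}$. Hence $f(x_k)-f(x_{k+1})\ge\alpha\min\{1,\beta/M\}\|g_k\|^2$, and (6) completes this part.

For the other parts it suffices to show that $\tau_k$ passes the appropriate test $A(\sigma)$. The AGD step is then an SAGD step, and the proof of Proposition 2 applies to it.

(ii) Here $0<\theta_k\le1$. By convexity,

$$f(x_{k+1})\le(1-\theta_k)f(x_k)+\theta_kf(z_k)\le f(x_k)-\alpha\tau_k\|g_k\|^2,$$

which is $A(\alpha)$.

(iii) For a quadratic with Hessian $H$, we have $\tau_k=\|g_k\|^2/(g_k^THg_k)$ and $f(x_{k+1})=f(x_k)-\frac12\tau_k\|g_k\|^2$. So $A(\sigma_0)$ holds. In the other case $\tau_k\le1/m\le2(1-\sigma_0)/M$, and $A(\sigma_0)$ follows from Proposition 1.

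(iv) We may assume that $x_0\ne x^*$, so that $x^*$ is interior to $S$. Choose a ball $U\subset S$ about $x^*$ on which any two Hessians differ in operator norm by at most $(1-2\sigma_0)m$. Recall that $t_k\le1$ and $\tau_k\le1/m$. By (6) and the continuity of $\nabla f$, there is $\gamma\in(f^*,f(x_0)]$ such that $f(x_k)\le\gamma$ implies $x_k,z_k,x_{k+1}\in U$.

For such $k$, put $v=g_k/\|g_k\|$. The mean value theorem and Taylor's theorem give $\xi,\eta\in U$ with

$$\frac1{\tau_k}=v^T\nabla^2f(\xi)v,\qquad f(x_{k+1})=f(x_k)-\left(1-\frac{\tau_k}2v^T\nabla^2f(\eta)v\right)\tau_k\|g_k\|^2.$$

Since $\tau_kv^T\nabla^2f(\eta)v\le1+\tau_k(1-2\sigma_0)m\le2(1-\sigma_0)$, the test $A(\sigma_0)$ holds. In particular $f(x_{k+1})\le\gamma$, and the induction continues. □

One could also read [1] as intending $\theta_k$ to minimize $f(x_k-\theta t_kg_k)$ exactly, although its algorithm does not compute this value. The method would then be steepest descent with exact line search. Proposition 1 with $\sigma=1/2$ and $s=1/M$, together with (6), gives the classical factor $1-m/M\le c$. So (3)–(4) hold under that reading as well.

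## 5. Conclusions

Under the curvature bounds (2), the published AGD algorithm is guaranteed to converge linearly precisely for the ratios $M/m\le2$. With an Armijo safeguard on the accelerated step, using the parameter $\sigma_0$, it converges for every ratio with a factor no larger than the one announced in [1]. The proof needs only that the secant step is at least $1/M$ and that the safeguard preserves this bound.
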